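# How Many Gossip Steps Does Non-Convex Learning Need? A Traveling Salesman Law for Every Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $m$ nodes in a network holds $n$ i.i.d. samples, and the nodes seek a stationary point of a smooth non-convex population risk. We determine how many gossip steps this takes on every connected graph. The result covers all protocols with unlimited local computation, unlimited sample reuse, and arbitrary messages of polynomial length. Let $\beta$ be the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance.

1. *A traveling salesman law.* Mark each sample with probability $\varepsilon^2/\sigma^2$. The optimal number of steps for gradient norm $\varepsilon$ is the median length of the shortest walk that collects $\Delta\beta/\varepsilon^2$ marked samples, up to a factor 3 and a logarithmic change in $\varepsilon$.
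2. *Gap to centralization.* For $\Delta\beta=\sigma^2=1$ and $n\ge m$, the best gradient norm after $Q$ steps is $\tilde\Theta\big((n\min\{m,Q+1\})^{-1/4}\big)$ on every graph. Matching the best centralized learner therefore takes $\tilde\Theta(m)$ steps, even with all-to-all communication.

## 1 Introduction

Decentralized training replaces a server by exchanges between neighbors [1], and often pays for this in accuracy. A common remedy is to run several gossip steps per update. Li et al. [2] study this remedy for non-convex decentralized SGD and ask whether it can close the gap to centralized training. Their answer is negative, but it compares two upper bounds for two particular algorithms. It does not show that any gap is unavoidable.

Settling the matter requires lower bounds that hold for every way of using the data and the network. We ask:

> **(1)** How well can any decentralized method learn in $Q$ gossip steps on a given graph?
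>
> **(2)** How many steps does it take to match the best centralized learner?

For Question 1, the answer is the length of a tour (Theorem 3). A nearly optimal method carries one model through the network and spends each sample once along the way. Reusing samples, working in parallel and exchanging Hessians improve its accuracy by at most a polylogarithmic factor.

For Question 2, the gap can be closed, but only by sequential work. When local datasets are large, $Q$ steps are worth the data of about $Q+1$ nodes, whatever the topology (Theorem 4). In particular, no one-step merging rule beats a single node by more than a polylogarithmic factor in the worst case. Convex problems behave differently: about $m^{1/4}$ rounds suffice for standard regularized linear models [3].

The main contributions are:

- A characterization of the round complexity of non-convex learning from finite local datasets, on every connected graph.
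- A multi-round lower bound for i.i.d. data with no span, oracle or stability assumption on the protocol.
- The number of steps needed to match centralized learning, with explicit values for complete graphs, tori and rings.

## 2 Related Works

**Generalization of decentralized SGD.** Stability bounds are known for convex and non-convex losses [2, 4, 5]. They describe specific algorithms and do not say what the best algorithm achieves.

**Communication lower bounds.** Optimal rates are known for decentralized methods that access a stochastic gradient oracle, in both non-convex [6–9] and convex [10] problems. These lower bounds restrict how iterates are formed, or charge for every gradient. Arjevani and Shamir [11] allow unlimited local computation. Their multi-round bounds need a structural assumption and do not cover i.i.d. data, and they ask for assumption-free multi-round bounds. We know of no earlier such bound for non-convex learning from i.i.d. samples.

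**Centralized benchmarks.** SGD [12] and SPIDER [13] use $O(\varepsilon^{-4})$ and $O(\varepsilon^{-3})$ samples, and these counts are optimal for gradient queries [14]. Our nodes see each sampled loss in full, as in the global model of [15], so query lower bounds do not apply. We obtain the centralized benchmark as the case $m=1$. Our subject is the dependence on the graph and on the number of steps.

**Techniques.** The lower bound builds on several ideas.

- The identity in Lemma 2 is a Gaussian fingerprinting lemma (see [16]).
- Disabling traced samples comes from adaptive data analysis [17, 18]. Versions in which the analyst has no secret knowledge are studied in [19, 20].
- The communication argument is a form of pointer chasing [21].
- Making informative samples rare is the device of [14].
- The smooth embedding uses random Fourier features [22] and is in the spirit of path embeddings for local search [23].

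Passing a model from node to node is classical [24].

## 3 Background

### 3.1 Learning over a Network

Fix a connected graph on $m$ nodes and an output node $o$. Every node holds $n$ independent samples from an unknown distribution $\mathcal D$. For a known loss $\ell$, the population risk is
$$R(\theta)=\mathbb E_{Z\sim\mathcal D}\,\ell(\theta;Z),\qquad \theta\in\mathbb R^D .$$
Put $N=mn+2$ and $L=\log N$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Definition 1 (Protocol).** In one *gossip step*, every node sends each neighbor a message of at most $(DN)^{10}$ bits. A message may be any function of the sender's *view*: its samples, the messages it has received, and shared randomness. After $Q$ steps, node $o$ outputs $\hat\theta$. The protocol is *$\varepsilon$-accurate* on $\mathcal D$ if $\|\nabla R(\hat\theta)\|\le\varepsilon$ with probability at least $3/4$.

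Ordinary gossip averaging in finite precision is a special case. The exponent 10 can be replaced by any larger constant.

### 3.2 SGD along a Tour

> **Algorithm 1 (Touring SGD)**
>
> **Input:** a walk ending at $o$, $k$ stops on it, and disjoint batches $I_1,\dots,I_k$ of $b$ samples each.
>
> 1. Start with $\theta_1=0$ and carry the model along the walk.
> 2. At stop $i$, send $\theta_i$ to the holders of $I_i$ and sum their gradients back along a shortest-path tree.
> 3. Set $\theta_{i+1}=\theta_i-\frac1{\beta b}\sum_{Z\in I_i}\nabla\ell(\theta_i;Z)$.
> 4. Deliver $\theta_i$ to $o$, for a uniform index $i\le k$ chosen in advance.

## 4 Minimax Analysis

We state the assumptions, then the upper and lower bounds, and then combine them. The proofs of Theorems 1, 2 and 4 are in the Appendix.

### 4.1 Definition and Assumption

**Assumption 1 (Smoothness).** $R$ is $\beta$-smooth and $R(0)-\inf R\le\Delta$.

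**Assumption 2 (Bounded noise).** For all $\theta$, $\mathbb E\nabla\ell(\theta;Z)=\nabla R(\theta)$ and $\mathbb E\|\nabla\ell(\theta;Z)-\nabla R(\theta)\|^2\le\sigma^2$.

**Assumption 3 (Mean-squared smoothness, used only where stated).** $\mathbb E\|\nabla\ell(\theta;Z)-\nabla\ell(\theta';Z)\|^2\le\beta^2\|\theta-\theta'\|^2$.

Let $Q^*(\varepsilon)$ be the least $Q$ such that, for every dimension and loss, some $Q$-step protocol is $\varepsilon$-accurate on all distributions satisfying Assumptions 1 and 2. It is $\infty$ if there is no such $Q$.

**Definition 2 (Tour length).** Mark each of the $mn$ samples independently with probability $p$. A walk *collects* the marked samples at the nodes it visits. Let $\mathcal T(K,p)$ be the least $r$ such that, with probability at least $1/2$, some walk of length at most $r$ ending at $o$ collects $K$ distinct marked samples. It is $\infty$ if there is no such $r$. For $\varepsilon\le\bar\varepsilon:=\min\{\sigma,\sqrt{\Delta\beta}\}$, put
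$$\mathcal T(\varepsilon)=\mathcal T\big(\lceil\Delta\beta/\varepsilon^2\rceil,\ \varepsilon^2/\sigma^2\big).$$

### 4.2 The Optimal Number of Gossip Steps

**Theorem 1 (Upper bound).** For $\varepsilon\le\bar\varepsilon$, Algorithm 1 can be made $\varepsilon$-accurate in $3\,\mathcal T\big(\varepsilon/(C\sqrt L)\big)$ steps, with messages of $O(D\log(DN))$ bits.

**Theorem 2 (Lower bound for all protocols).** Let $1\le K\le N$ be an integer, $p\in(0,1]$, and $\varepsilon,\beta_0>0$. There are a loss in dimension $D\le e^{CKL}$ and a family of distributions with the following properties.

- For every member, $R$ is $\beta_0$-smooth and $R(0)-\inf R\le C\varepsilon^2L^2K/\beta_0$.
- The gradients are unbiased, with variance at most $C\varepsilon^2L^2/p$.
- The mean-squared smoothness is at most $\beta_0/\sqrt p$, and every sampled loss is $(\beta_0/p)$-smooth.
- Every protocol that is $\varepsilon$-accurate on the whole family takes at least $\mathcal T(K,p)$ steps.

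The proof has three parts. First, a stationary point encodes a long chain of accurate estimates, each made at a location set by the previous ones. Second, at least $K$ of these estimates must overfit a sample, and an overfitted sample reveals nothing about the rest of the chain. Third, a sample can be overfitted at a location only after its holder has learned that location. Information must therefore visit $K$ distinct marked samples in order.

**Theorem 3 (Traveling salesman law).** On every connected graph, for every $n$ and every $\varepsilon\le\bar\varepsilon/(CL)$,
$$\boxed{\ \mathcal T(CL\varepsilon)\ \le\ Q^*(\varepsilon)\ \le\ 3\,\mathcal T\big(\varepsilon/(C\sqrt L)\big).\ }$$

*Proof.* The upper bound is Theorem 1. For the lower bound, put $\varepsilon'=CL\varepsilon$ and apply Theorem 2 with $\beta_0=\beta$, $p=\varepsilon'^2/\sigma^2$ and $K=\min\{\lceil\Delta\beta/\varepsilon'^2\rceil,N\}$. Assumptions 1 and 2 hold for large $C$. If $K=N$, both $\mathcal T(K,p)$ and $\mathcal T(\varepsilon')$ are infinite. ∎

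**Remark 1 (Role of the topology).** The governing quantity is metric and does not involve the spectral gap. With unlimited fresh samples, one well-connected region could do all the work. With finite datasets each region is used up, and the model has to move on.

**Theorem 4 ($Q$ steps are worth $Q+1$ nodes).** Let $m_Q=\min\{m,Q+1\}$ and
$$\varepsilon_Q=\Big(\frac{\Delta\beta\sigma^2}{n\,m_Q}\Big)^{1/4}\ \text{ under Assumptions 1–2},\qquad 
\varepsilon_Q=\Big(\frac{\Delta\beta\sigma}{n\,m_Q}\Big)^{1/3}\ \text{ under Assumptions 1–3}.$$
Suppose $\sigma/\sqrt n\le\varepsilon_Q\le\sigma$. On every connected graph, the best accuracy that $Q$ steps can guarantee lies between $\varepsilon_Q/(CL^{3/2})$ and $C\varepsilon_Q$. In the second case, the upper bound counts $O(1)$ exact vectors as one message.

**Remark 2 (Gap to centralization).** One node holding all $mn$ samples has the rate $\varepsilon_Q$ with $m_Q=m$. In the range of Theorem 4, the price of decentralization is thus $(m/m_Q)^{1/4}$, or $(m/m_Q)^{1/3}$ under Assumption 3, up to logarithms. It disappears at about $m$ steps and not before.

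**Remark 3 (Other assumptions).** Our lower bounds also hold when local distributions are allowed to differ, since identical distributions are a special case. If every sampled loss must be $\beta$-smooth, as in [2], Theorem 2 with $p=1$ still requires $n\,m_Q\ge\Delta\beta/(CL\varepsilon)^2$ for $\varepsilon\le\bar\varepsilon/(CL)$.

## 5 Consequences for Common Topologies

**Proposition 1.** Let $q=np$ and $CL\le K\le mq/4$. Up to a factor $O(L)$, the quantity $1+\mathcal T(K,p)$ equals:

- $1+K/q$ on every connected graph, if $q\ge1$;
- $K$ on the complete graph, if $q\le1$;
- $Kq^{-1/k}$ on the torus of fixed dimension $k$, if $q\le1$.

Take $\Delta\beta=\sigma^2=1$ and aim for the centralized rate $(mn)^{-1/4}$, within a factor $CL$. Theorem 3 then gives the following step counts, up to logarithms. The last column is the guarantee for mini-batch SGD with accelerated multiple gossip steps [6], which also handles heterogeneous data.

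| Graph | Optimal, $n\ge m$ | Optimal, $n\le m$ | Multi-gossip SGD |
|---|---|---|---|
| Complete | $m$ | $\sqrt{mn}$ | $\sqrt{mn}$ |
| 2-D torus | $m$ | $m^{3/4}n^{1/4}$ | $m\sqrt n$ |
| Ring | $m$ | $m$ | $m^{3/2}\sqrt n$ |

## 6 Conclusion

The number of gossip steps needed for non-convex learning is the length of a tour through a random subset of the data. Decentralized training can match the best centralized learner. With large local datasets it needs about as many steps as there are nodes, however well they are connected.

**Limitation.** These are worst-case, dimension-free results. The hard instances have very large dimension, and a sample is too long to fit in a message. Some such condition is necessary, since otherwise nodes could simply ship their data. The bounds differ by a factor $O(L^{3/2})$ in accuracy. We do not determine the optimal rate for heterogeneous data, or for individually smooth losses when $\sigma\gg\varepsilon$.

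## References

[1] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS 2017.

[2] Q. Li, Y. Liu, M. Zhang, X. Cao, Q. Yin, L. Shen. Unveiling the power of multiple gossip steps. NeurIPS 2025. arXiv:2510.07980.

[3] Y. Zhang, L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML 2015.

[4] D. Richards, P. Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. JMLR 2020.

[5] B. Le Bars et al. Improved stability and generalization guarantees of the decentralized SGD algorithm. ICML 2024.

[6] K. Yuan et al. Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization. NeurIPS 2022.

[7] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML 2021.

[8] K. K. Patel et al. Towards optimal communication complexity in distributed non-convex optimization. NeurIPS 2022.

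[9] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[10] N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757.

[11] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[12] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 2013.

[13] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS 2018.

[14] Y. Arjevani et al. Lower bounds for non-convex stochastic optimization. Math. Program. 2023.

[15] D. J. Foster et al. The complexity of making the gradient small in stochastic convex optimization. COLT 2019.

[16] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.

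[17] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS 2014.

[18] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015.

[19] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv, 2016.

[20] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS 2023.

[21] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 1993.

[22] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS 2007.

[23] P. Hubáček, E. Yogev. Hardness of continuous local search. SODA 2017.

[24] B. Johansson, M. Rabi, M. Johansson. A randomized incremental subgradient method for distributed optimization in networked systems. SIAM J. Optim. 2009.

# Appendix

## A Proof of Theorem 1

Let $k=\lceil40\Delta\beta/\varepsilon^2\rceil$, $b=\lceil40\sigma^2/\varepsilon^2\rceil$ and $l=\lceil10L\rceil$. For large $C$, the tour length in the theorem is $\mathcal T=\mathcal T(K,p)$ with $K\ge kl$ and $p\le1/b$. Assume it is finite.

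**Choosing the batches.** The graph has at most $m^2$ balls. A set of at most $j/p$ samples contains $jl$ marks with probability at most $(e/l)^{jl}\le N^{-10j}$. So with probability greater than $1/2$,
$$\text{for all } j\ge1,\text{ every union of } j \text{ balls with at least } jl \text{ marks holds more than } j/p \text{ samples.}\tag{A.1}$$
Fix a marking that satisfies (A.1) and admits the walk in Definition 2. This choice does not depend on the data.

Split the first $kl$ collected marks into $k$ consecutive groups of size $l$. Group $i$ is collected on a stretch of the walk of length $r_i$, and $\sum_i r_i\le\mathcal T$. Make the start of this stretch stop $i$, and consider the ball of radius $r_i$ around it.

Any $j$ of these balls contain $jl$ marks, hence at least $jb$ samples. By Hall's theorem there are disjoint batches of size $b$, one inside each ball. Algorithm 1 then takes at most $\mathcal T+2\sum_ir_i\le3\mathcal T$ steps.

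**Accuracy.** Round each sample gradient randomly and without bias to $(\sigma/\sqrt D)\mathbb Z^D$. Its variance is then at most $2\sigma^2$. The batches are independent, so the usual descent inequality [12] gives
$$\frac1k\sum_{i=1}^k\mathbb E\|\nabla R(\theta_i)\|^2\le\frac{2\Delta\beta}{k}+\frac{2\sigma^2}{b}\le\frac{\varepsilon^2}{10}.$$
The output thus has gradient norm at most $\varepsilon$ with probability at least $0.9$.

**Message length.** The squared norms of all rounded gradients have expected sum at most $3N\sigma^2$. With probability at least $0.9$, every partial sum of these gradients therefore has norm at most $6N\sigma$. Each transmitted vector is determined by such a sum and needs $O(D\log(DN))$ bits. If a message is too long, the protocol aborts. It succeeds with probability at least $0.8$. ∎

## B Proof of Theorem 2

Sections B.1–B.3 define a discrete problem and show that solving it requires a tour. Sections B.4 and B.5 turn it into a smooth loss. Section B.6 combines the parts.

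### B.1 A Discrete Problem

Set
$$J=4K,\quad \rho=10^4K,\quad W=(5\rho)^6,\quad \kappa=\frac1{NW^2},\quad A=\frac{5\rho}{\kappa},\quad M=AW\rho .$$
These numbers and $1/\kappa$ are at most $N^C$. Let $d=N^{C_0}$ for a sufficiently large universal integer $C_0$.

On $\mathbb R^d$ we use the *normalized* product $u\cdot v=\frac1d\sum_ru_rv_r$ and norm $|u|=\sqrt{u\cdot u}$. Write $\hat b=b/|b|$, with $\hat0=0$. Write $[u]_M$ for the projection of $u$ onto $\{|u|\le M\}$.

A *word* of length $i\le J$ is $a=(c,b_1,\dots,b_i)$, where $b_j\in\mathbb Z^d$ and $c\in\{1,\dots,n_0\}$ is a *copy* index. The number $n_0$ is fixed in B.4. The prefix of $a$ of length $j$ is $a_j$.

For every word $a$ of even length less than $J$, and every sample index $z$, draw independently
$$\mu(a)\sim\mathcal N(0,W^2I_d),\qquad \zeta_z(a)\sim\mathcal N(0,I_d),$$
and put $g_z(a)=\mu(a)+\zeta_z(a)$. For words $(a,b)$ of odd length, put
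$$\mu(a,b)=A\,(\hat b\cdot\mu(a))\,\mathbf 1,\qquad g_z(a,b)=A\,(\hat b\cdot g_z(a))\,\mathbf 1 .$$

A word of length $i$ is *valid* if $|b_j-\mu(a_{j-1})|\le\rho$ for all $j\le i$. Define
$$h_z(a)=\prod_{j\le i}\min\Big\{1,\Big(3-\frac{|b_j-g_z(a_{j-1})|}{\rho}\Big)_+\Big\},\qquad G_z(a)=h_z(a)\,[g_z(a)]_M .$$

The unknown distribution $\mathcal D_\mu$ is indexed by $\mu$. A sample from it is *marked* with probability $p$, and it then consists of the table $G_z$. Otherwise it is blank. Let $\mathbb E_z$ average over $\zeta_z$ with $\mu$ fixed, and let $\bar G=\mathbb E_zG_z$.

**Lemma 1.**

(a) For all $\mu$ and $a$, $\mathbb E_z|G_z(a)-\bar G(a)|^2\le4$. If $a$ is valid and $|\mu(a)|\le M$, then $|\bar G(a)-\mu(a)|\le3$.

(b) Each copy is *regular* with probability at least $0.99$. This means that its valid words of length less than $J$ have $|\mu(a)|\le M$, and that each of its valid words of length $J$ has at least $K$ proper prefixes $a$ of even length with $|\mu(a)|>3\rho$.

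*Proof.* (a) The weight $h_z(a)$ is $(JA/\sqrt d)$-Lipschitz in the standard Gaussian variables. By the Gaussian Poincaré inequality, its standard deviation is at most $JA/\sqrt d\le1/M$. Also $\mathbb E_z|g_z(a)-\mu(a)|^2\le1$. Hence $G_z(a)$ is within $2$ of $(\mathbb E_zh_z(a))[\mu(a)]_M$ in root mean square, which gives the first claim.

If $a$ is valid, then $h_z(a)=1$ unless $|g_z-\mu|>\rho$ at some proper prefix. By Chebyshev's inequality this has probability at most $2JA^2/d\le1/M$. The second claim follows.

(b) By a volume bound, a word has at most $(5\rho)^d$ valid one-letter extensions. For $a$ of even length, $\mu(a)$ is independent of the values at its proper prefixes, and
$$\Pr(|\mu(a)|\le3\rho)\le(5\rho/W)^d,\qquad \Pr(|\mu(a)|>W\rho)\le e^{-d\rho^2/4}.$$
A word of length $J$ has $2K$ proper even prefixes. The expected number of valid such words with $|\mu|\le3\rho$ at $K$ or more of these prefixes is at most
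$$4^K(5\rho)^{4Kd}(5\rho/W)^{Kd}=4^K(5\rho)^{-Kd}.$$
The expected number of valid even words with $|\mu|>W\rho$ is at most $J(5\rho)^{Jd}e^{-d\rho^2/4}$. The two bounds sum to less than $0.01$. Finally, $|\mu(a,b)|\le A|\mu(a)|$ handles odd lengths. ∎

### B.2 A Valid Word Overfits $K$ Distinct Samples

Call an odd word $(a,b)$ *$z$-heavy* if $\hat b\cdot\zeta_z(a)\ge\kappa$. A word *traces* $(z_1,\dots,z_K)$ if it has odd prefixes of increasing lengths that are $z_1$-heavy, …, $z_K$-heavy.

**Lemma 2.** Let a word of length $J$ be computed from all the samples and independent randomness. With probability at least $0.99$, if it is valid and its copy is regular, then it traces $K$ distinct marked samples.

*Proof.* Fix an even word $a$, and let $\mathcal V(a)$ be the set of marked $z$ with $h_z(a)>0$. Condition on the marks and on the variables $\mu,\zeta$ at all other even words. This determines $\mathcal V(a)$.

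For $z\notin\mathcal V(a)$, the table $G_z$ vanishes at $a$ and at all its extensions. So the samples depend on the remaining variables only through $(g_z(a))_{z\in\mathcal V(a)}$. The Gaussian vector
$$\frac{\mu(a)}{W^2}-\sum_{z\in\mathcal V(a)}\zeta_z(a)$$
is uncorrelated with each of these vectors, hence independent of them. Given the samples, it is therefore centered, with covariance at most $NI_d$.

The output takes countably many values, so this conclusion applies to its prefixes. By Chebyshev's inequality, except with probability $2KNW^4/d\le0.01$, every odd prefix $(a,b)$ of the output satisfies
$$\sum_{z\in\mathcal V(a)}\hat b\cdot\zeta_z(a)\ \ge\ \frac{\hat b\cdot\mu(a)-1}{W^2}.$$

Suppose the output is valid and $|\mu(a)|>3\rho$. Then $\hat b\cdot\mu(a)\ge|b|-\rho\ge\rho$, so $(a,b)$ is $z$-heavy for some $z\in\mathcal V(a)$. The next letter $b'$ satisfies
$$|b'-g_z(a,b)|\ge A\kappa-\rho=4\rho .$$
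Hence $h_z$ vanishes on all longer prefixes, and this $z$ is never chosen again. Regularity supplies $K$ such prefixes. ∎

### B.3 Overfitting Requires Travel

Let $B=\lceil\exp(d^{1/3})\rceil$.

**Lemma 3.** Consider a $Q$-step protocol that outputs a word of length $J$ at $o$. Suppose the full transcript on the edges of any one node takes at most $2^B$ values. With probability at least $0.99$, every sequence of marked samples $(z_1,\dots,z_K)$ traced by the output satisfies
$$\sum_{i=1}^K\operatorname{dist}(v_i,v_{i+1})\le Q,$$
where $v_i$ holds $z_i$ and $v_{K+1}=o$.

*Proof.* Condition on $\mu$, the marks and the protocol's randomness. Regard the noise tables $\zeta_z$ at node $v$ as its input $X_v$. These inputs are independent. A fixed odd word is $z$-heavy with probability at most
$$e^{-\kappa^2d/2}\le\tfrac12B^{-2K-3}.\tag{B.1}$$

Fix $K$ prefix lengths and a sequence $(z_i)$ that violates the inequality. There are at most $(4N)^K$ choices. Let $\mathsf w_i$ be the corresponding prefixes of the output, and let $\mathcal A$ be the event that each $\mathsf w_i$ is $z_i$-heavy. Put $t_{K+1}=Q$ and $t_i=t_{i+1}-\operatorname{dist}(v_i,v_{i+1})$, so that $t_1<0$.

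For $i=K,K-1,\dots$, as long as $t_{i+1}\ge0$, we construct a list $\mathcal L_i$ of at most $B^{2(K-i)}$ words. It is a function of auxiliary randomness and the view of $v_{i+1}$ after $t_{i+1}$ steps, and it satisfies
$$\Pr(\mathcal A,\ \mathsf w_i\notin\mathcal L_i)\le3(K-i)/B .$$
Start with $\mathcal L_K=\{\mathsf w_K\}$. Suppose $\mathcal L_i$ is given and $t_i\ge0$. If $v_i=v_{i+1}$, truncate its words to obtain $\mathcal L_{i-1}$.

Otherwise, let $\Pi$ consist of the messages that $v_i$ receives in steps up to $t_i$ and sends in steps up to $t_i+1$. It is a function of the view of $v_i$ after $t_i$ steps. Later messages of $v_i$ cannot affect $v_{i+1}$ by time $t_{i+1}$. So $\mathcal L_i$ is a function of $\Pi$, the other nodes' inputs and the auxiliary randomness.

Each event $\{\Pi=\pi\}$ is a condition on $X_{v_i}$ intersected with a condition on the other inputs. Hence $\mathcal L_i$ and $X_{v_i}$ are independent given $\Pi$.

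Put $\mathcal L^0=\mathcal L_i$, and draw $\mathcal L^1,\dots,\mathcal L^{B^2}$ independently from its conditional law given $\Pi$. Let $\mathcal L_{i-1}$ consist of the truncations of the words in these $B^2$ new lists. Define
$$\mathcal H^j=\{a:\ \mathcal L^j\text{ contains a $z_i$-heavy word }(a,b)\}.$$

Heaviness events with distinct $a$ are independent. So for fixed lists, (B.1) bounds the probability of $|\bigcup_j\mathcal H^j|\ge2B$ by $2^{-2B}$ under the unconditional law of $X_{v_i}$. Summing over the values of $\Pi$ shows that its actual probability is at most $2^{-B}$.

At most $|\bigcup_j\mathcal H^j|$ of the sets $\mathcal H^j$ contain an element that lies in no other. The sets are exchangeable, so
$$\Pr\Big(\mathcal H^0\not\subseteq\bigcup_{j\ge1}\mathcal H^j\Big)\le\frac{2B}{B^2+1}+2^{-B}\le\frac3B .$$
Outside this event, if $\mathsf w_i=(a,b)\in\mathcal L_i$ is $z_i$-heavy, then some new list contains an extension of $a$. Since $\mathsf w_{i-1}$ is a prefix of $a$, it lies in $\mathcal L_{i-1}$. This completes the inductive step.

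At the largest $i$ with $t_i<0$, we have $\operatorname{dist}(v_i,v_{i+1})>t_{i+1}$. So $\mathcal L_i$ is independent of $X_{v_i}$, and by (B.1) it contains a $z_i$-heavy word with probability at most $1/B$. Thus $\Pr(\mathcal A)\le3K/B$. Finally, $(4N)^K\cdot3K/B\le0.01$. ∎

### B.4 From Words to a Well-Conditioned Residual

Rounding a vector to a letter is discontinuous. We therefore use many shifted grids and smoothly switch off those whose cell boundaries are too close.

Let $H=1000Kd$. Let $\psi_0:\mathbb R\to[0,1]$ be smooth and 1-periodic, equal to $0$ within $1/(8H)$ of $\mathbb Z$ and to $1$ at distance at least $1/(4H)$, with $|\psi_0'|\le CH$ and $|\psi_0''|\le CH^2$. Put $\psi(u)=\prod_r\psi_0(u_r)$. For each $u\in\mathbb R^d$, at most $d$ shifts $j\in\{0,\dots,H-1\}$ have $\psi(u+j/H)\ne1$. Let $\Gamma$ be a smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$, with $|\Gamma'|\le2$.

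A *slot* of stage $i\le J$ is a tuple $(c,j_1,\dots,j_{i-1})$. Each slot carries a variable in $\mathbb R^d$. Let $x_i$ collect the variables of stage $i$, and let $\|x_i\|^2$ be the average of their squared normalized norms.

Take a slot with variable $u_i$ whose proper prefixes carry $u_1,\dots,u_{i-1}$. Its word and its target are
$$a=\big(c,\lfloor u_1+\tfrac{j_1}H\rfloor,\dots,\lfloor u_{i-1}+\tfrac{j_{i-1}}H\rfloor\big),\qquad 
Y^z=\Gamma\Big(\frac{|u_i|}{100M}\Big)\prod_{l<i}\psi\big(u_l+\tfrac{j_l}H\big)\;G_z(a).$$
The target is smooth, because it vanishes near every point where $a$ changes. Let $Y_i^z$ collect the targets of stage $i$, and put
$$e_i^z=x_i-Y_i^z,\qquad \nu_i=(\mathbb E_z\|e_i^z\|^2)^{1/2}.$$

Let $\Lambda=d^{C_1}$ for a large universal $C_1$, and let $r_i=\Lambda^{-i}$. We use the Euclidean variable $\xi=(r_ix_i)_{i\le J}$ and define
$$S_z(\xi)=\sum_ir_i^2\big(\|e_i^z\|-100\big)_+^2,\qquad S(\xi)=\sum_ir_i^2(\nu_i-100)_+^2 .$$
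Given $\delta\in(0,1)$, take $n_0=\lceil C(M/\delta)^4\rceil$. To *read a word* from $\xi$, choose $(c,j_1,\dots,j_J)$ uniformly and round as above.

**Lemma 4.** For every $\mu$ and $\xi$:

(a) $S_z$ is $C$-smooth and $\|\nabla S_z\|\le C\sqrt{S_z}$.

(b) $\mathbb E_z(\sqrt{S_z}-\sqrt S)^2\le\delta^2$, and $\sqrt{S(\xi)}$ is within $0.1$ of $\|\xi\|$.

(c) Some unit vector $v$ satisfies $\mathbb E_z\langle\nabla S_z,v\rangle\ge\sqrt S-5\delta$. If $\|\xi\|\ge1$, one can take $v=\xi/\|\xi\|$.

(d) If $\sqrt{S(\xi)}\le r_J$, the probability of reading an invalid word from a regular copy is at most $0.01$.

*Proof.* (a) Let $\Theta^z(\xi)=(r_iY_i^z)_i$. Then $S_z$ is the squared distance from $\xi-\Theta^z(\xi)$ to a product of balls. Hence
$$\nabla S_z=2(I-\mathrm D\Theta^z)^\top P^z,\qquad P_i^z=r_i\big(1-100/\|e_i^z\|\big)_+e_i^z,\qquad \|P^z\|^2=S_z .$$

In a slot's own variable, its target has first derivative at most $1/50$ and second derivative at most $C/M$. Derivatives of order at most two that involve an earlier variable are at most $d^C$. In the variable $\xi$, differentiating stage $i$ with respect to stage $l<i$ gains a factor $r_i/r_l=\Lambda^{l-i}$.

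All slots of a stage have equally many descendants, so averaging over slots preserves these bounds. Thus $\|\mathrm D\Theta^z\|\le1/50+d^C/\Lambda\le0.1$.

Wherever a target has nonzero second derivative, its slot's entry of $e_i^z$ has norm at most $201M$. By Cauchy–Schwarz over slots,
$$|\langle P^z,\mathrm D^2\Theta^z[v,v]\rangle|\le(C+d^C/\Lambda)\|v\|^2 .$$
The squared distance to a convex set is 2-smooth, so (a) follows.

(b) The quantity $\|e_i^z\|^2-\|x_i\|^2$ is an average over the $n_0$ copies of independent terms bounded by $CM^2$. Hence
$$\mathbb E_z(\|e_i^z\|-\nu_i)^2\le\mathbb E_z\big|\|e_i^z\|^2-\nu_i^2\big|\le CM^2/\sqrt{n_0}\le\delta^2 .$$
Summing with weights $r_i^2$ gives the first claim. The second follows from $\|Y_i^z\|\le M$ and $\sum_ir_i(M+100)\le0.1$. The same bounds give $\|P^z-\xi\|\le0.1$.

(c) Put $\tilde P_i^z=r_i(1-100/\nu_i)_+e_i^z$. Then $\|P_i^z-\tilde P_i^z\|\le2r_i\big|\|e_i^z\|-\nu_i\big|$, so $\mathbb E_z\|P^z-\tilde P^z\|\le2\delta$.

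We have $\mathbb E_z\|\tilde P^z\|^2=S$. By Lemma 1(a), the variance of $\tilde P^z$ is at most $4S/10^4$. So $\|\mathbb E_z\tilde P^z\|\ge0.99\sqrt S$. Taking $v$ in the direction of this mean,
$$\mathbb E_z\langle\nabla S_z,v\rangle\ge2(0.99\sqrt S-2\delta)-0.2(\sqrt S+\delta)\ge\sqrt S-5\delta .$$
If $\|\xi\|\ge1$, then $\langle\nabla S_z,\xi/\|\xi\|\rangle\ge2(\|\xi\|-0.1)-0.2(\|\xi\|+0.1)\ge\sqrt S$.

(d) Here every $\nu_i\le101$. Consider the slots along the random path. Except with probability
$$J\Big(\frac dH+\frac{4\cdot101^2}{\rho^2}\Big)\le0.01,$$
all factors $\psi$ equal $1$ and all entries of $\mathbb E_ze_i^z$ on the path have norm at most $\rho/2$.

In that case $|u_i|\le M+\rho/2$, so $\Gamma=1$ and $|u_i-\bar G(a_{i-1})|\le\rho/2$. If the copy is regular and $a_{i-1}$ is valid, Lemma 1(a) gives $|b_i-\mu(a_{i-1})|\le1+\rho/2+3\le\rho$. Induction on $i$ finishes the proof. ∎

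### B.5 From a Small Residual to Stationarity

Lemma 4(d) needs an exponentially small residual. We now build a loss whose approximate stationary points have such a residual, at a constant cost in function value per halving.

**Lemma 5 (Embedding).** For every dimension $d'$ and integer $T\ge12$ there is a smooth map $\varphi$ from $\mathbb R^{d'}$ to the unit sphere in dimension $\mathrm{poly}(d',T)$, with $\mathrm D\varphi^\top\mathrm D\varphi=I$ and derivatives of orders two and three bounded by $C$.

Within a universal distance $r_0$ of $\varphi(\{\|\xi\|\le2^{T+4}\})$ there is a smooth map $\pi$ with $\pi(\varphi(\xi))=\xi$ on that ball, $\|\mathrm D^2\pi\|\le C$, and
$$\mathrm D\pi(y)=\big(I+O(\|y-\varphi(\pi y)\|)\big)\,\mathrm D\varphi(\pi y)^\top.\tag{B.2}$$
There is also a cutoff $\chi$ with values in $[0,1]$, supported in this neighborhood, with two derivatives bounded by $C$. It equals $1$ within $r_0/2$ of $\varphi(\{\|\xi\|\le2^{T+3}\})$.

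*Proof.* Take $\varphi(\xi)=s^{-1/2}(\cos\langle\omega_i,\xi\rangle,\sin\langle\omega_i,\xi\rangle)_{i\le s}$ with standard Gaussian $\omega_i$. Its $k$th derivative along $v$ has squared norm $s^{-1}\sum_i\langle\omega_i,v\rangle^{2k}$.

For $s=\mathrm{poly}(d',T)$, Chebyshev's inequality puts the empirical moment tensors of orders 2, 4 and 6 within $0.01$ of their means. Hoeffding's inequality and a net put $\langle\varphi(\xi),\varphi(\xi')\rangle$ within any fixed constant of $e^{-\|\xi-\xi'\|^2/2}$ on the ball of radius $2^{T+6}$. Fix such frequencies, and change variables linearly so that $\mathrm D\varphi^\top\mathrm D\varphi=I$.

Taylor's theorem at short distances and the kernel estimate at long distances give $\|\varphi(\xi)-\varphi(\xi')\|\ge c\min\{1,\|\xi-\xi'\|\}$ on the ball of radius $2^{T+5}$. For small $r_0$, the minimizers of $\|y-\varphi(\xi)\|^2$ on this ball therefore lie in one small region, where the function is strictly convex. Let $\pi(y)$ be the unique minimizer.

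Differentiating $\mathrm D\varphi(\pi y)^\top(y-\varphi(\pi y))=0$ once and twice gives (B.2) and the bound on $\mathrm D^2\pi$. Take for $\chi$ a product of cutoffs in $\|y-\varphi(\pi y)\|^2$ and $\|\pi y\|$. ∎

**Lemma 6 (Lifting).** There is a universal $\eta>0$ with the following property. Let $T\ge12$, $\lambda=\log T$, and take $\delta=\eta^22^{-T}$ in Lemma 4. In dimension $D=\mathrm{poly}(\dim\xi,T)$ there are a fixed function $F_0$, functions $U_z$ determined by $S_z$, and a fixed map $\theta\mapsto\xi(\theta)$, such that for every $\mu$:

(a) $F_0$ and $U_z$ are $C$-smooth, and $\|\nabla U_z\|\le C\sqrt\lambda$.

(b) $F=F_0+\mathbb E_zU_z$ satisfies $F(0)-\inf F\le T$.

(c) If $\|\nabla F(\theta)\|\le\varepsilon_0:=\eta^4/\sqrt\lambda$, then $\sqrt{S(\xi(\theta))}\le2^{8-T}$.

*Proof.* No constant $c$ or $C$ below depends on $\eta$.

**Construction.** Write $\theta=(\sqrt\lambda\,t,w_0,\dots,w_T)$. Here $t$ is a clock, $w_0$ lies in the space of $\xi$, and the other $w_k$ lie in the target space of $\varphi$.

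Let $\Psi(x)=\int_0^x\min\{1,u_+\}\,du$, and define
$$\alpha_k=\Psi(t-k),\qquad s_k=\sqrt{1+\alpha_k},\qquad y_k=w_k/s_k,$$
$$\gamma_k=\int_{-\infty}^t(1-|u-k-2|)_+\,du,\qquad \vartheta=-t/2+\Psi(t-T-1).$$
Primes on $\alpha_k,s_k,\gamma_k,\vartheta$ denote derivatives in $t$. Note that $\sum_{k=1}^T\gamma_k'=1$ for $3\le t\le T+2$.

Let $y\mapsto\bar y$ be a smooth radial map with nondecreasing radius, equal to $y$ for $\|y\|\le3$ and to $4y/\|y\|$ for $\|y\|\ge5$. Put
$$\mathcal E_1(y)=\varphi(2y),\qquad \mathcal E_k(y)=\chi(y)\varphi(2\pi(y))\ \ (k\ge2),\qquad q_k=\bar y_k-\mathcal E_k(\bar y_{k-1}).$$
With $\Phi(s)=s/(1+s)$, put
$$V_k^z(\xi)=\Phi\big(4^{k-6}S_z(2^{-k}\xi)\big),\qquad \hat V_k^z=\chi\cdot(V_k^z\circ\pi).$$
Let $V_k,\hat V_k$ be their means over $z$. By Lemmas 4(a) and 5, the maps $\mathcal E_k,V_k^z,\hat V_k^z$ and their first two derivatives are bounded by $C$. Second derivatives are understood almost everywhere. Define
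$$F_0=\sum_{k=1}^T\alpha_k\|q_k\|^2+\sum_{k=0}^T\Psi(\|w_k\|-2s_k)+\eta\vartheta,\qquad U_z=\eta\sum_{k=1}^T\gamma_k\hat V_k^z(\bar y_k).$$

The first sum asks $y_k$ to encode $2^k\xi$ for a common $\xi$, and the second confines the variables. The term $\vartheta$ drives the clock forward. The term $U_z$ drives it back when the residual is large at the current scale. Since $F(0)=0$ and $F\ge\eta\vartheta\ge-T$, (b) holds.

**Proof of (a).** Move along a line with velocity $(\dot t,\dot w)$, and put $\tau_k=\|\dot w_k\|+|\dot t|\,\mathbf 1_{k\le t}/s_k$.

We have $s_k'\le\mathbf 1_{k\le t}/s_k$ and $|s_k''|\le C\mathbf 1_{k\le t}/s_k^3$. So $\bar y_k$ has speed at most $C\tau_k/s_k$ and acceleration at most $C\tau_k^2/s_k^2$. The weights $\alpha_k,\gamma_k$ vanish for $k>t$ and are at most $s_k^2$. Their first derivatives are at most $1$, and their second derivatives are at most $C/s_k^2$ in absolute value.

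Hence each summand with index $k$ has second derivative at most $C(\tau_k^2+\tau_{k-1}^2)$ in absolute value. Since $\sum_{k\le t}s_k^{-2}\le C\lambda$, we have $\sum_k\tau_k^2\le C\|\dot\theta\|^2$. This proves smoothness. The derivative of $U_z$ is at most $C|\dot t|+C\sum_{k\le t}\tau_k/s_k\le C\sqrt\lambda\|\dot\theta\|$.

**Proof of (c).** Suppose $\|\nabla F\|\le\varepsilon_0$. Write $\partial_k=s_k\nabla_{w_k}F$ for the gradient in $y_k$, so $\|\partial_k\|\le s_k\varepsilon_0$. Put $f_k=2\alpha_kq_k$ for $1\le k\le T$, and $f_{T+1}=0$. Let $f_0$ be the gradient in $y_0$ of its confinement term. It is a nonnegative multiple of $y_0$, and it vanishes unless $\|y_0\|>2$.

*Step 1: the variables behind the clock are consistent.* Let $X$ be the direction in which $t$ grows at unit speed and all $y_k$ stay fixed. Then
$$\langle\nabla F,X\rangle=\sum_k\alpha_k'\|q_k\|^2+\mathcal I+\eta\Big(\vartheta'+\sum_k\gamma_k'\hat V_k(\bar y_k)\Big),\tag{B.3}$$
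where
$$\mathcal I=\sum_k\Psi'\big(s_k(\|y_k\|-2)\big)s_k'(\|y_k\|-2)\ \ge\ \sum_ks_k'(\|y_k\|-3)_+ .$$
Thus $\|X\|\le C\sqrt\lambda+\mathcal I$, and
$$|\langle\nabla F,X\rangle|\le C\eta^4+\mathcal I/2.\tag{B.4}$$
It follows that $t<T+2$, and that $\|q_k\|^2\le\eta$ for $1\le k\le k_*:=\max\{0,\lfloor t\rfloor-1\}$.

Put $\xi_0=\bar y_0$. By induction on $1\le k\le k_*$, we have $\|y_k\|<2$ and $\chi=1$ near $y_k$, and the point $\xi_k=\pi(y_k)$ satisfies
$$\|\xi_k-2\xi_{k-1}\|\le C\|q_k\|,\qquad\|\xi_k\|\le5\cdot2^k.\tag{B.5}$$
For these $k$,
$$\partial_k=f_k-\mathrm D\mathcal E_{k+1}(y_k)^\top f_{k+1}+\eta\gamma_k\nabla\hat V_k(y_k).\tag{B.6}$$

*Step 2: the next variable exerts little force.* Let $k=k_*+1\le T$. The variable $y_k$ appears only in $\alpha_k\|q_k\|^2$ and in its confinement term. If $\|y_k\|>2$, both have nonnegative radial derivative. Hence $\|y_k\|\le2+\varepsilon_0$ and $\|f_k\|\le C\varepsilon_0$.

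Here $\alpha_k'=\sqrt{2\alpha_k}$ and $\|q_k\|\le4$. So this variable contributes at most $C\sqrt{\varepsilon_0}\le C\eta^2$ to the first two terms of (B.3). Later variables contribute nothing.

*Step 3: $\|f_0\|\le C\eta$.* We may assume $\|y_0\|>2$. Then (B.5) gives $\|\xi_k\|\ge2^k$ for $k\le k_*$.

If $t\ge12$, Lemma 4(b) gives $V_k(\xi_k)\ge0.9$ for $k\in\{k_*-1,k_*\}$. These are the only indices at which $\gamma_k'$ can be nonzero, so this contradicts (B.3) and (B.4).

If $t<12$, apply (B.6) downward from Step 2, a bounded number of times, to get $\|f_1\|\le C\eta$. The bound on $\partial_0$ then gives the claim.

In particular $\|y_0\|\le2+C\eta$, so (B.6) also holds for $k=0$, without its last term. Moreover $\mathcal I\le C\eta^2$.

*Step 4: all mismatches are $O(\eta)$.* Let $1\le k\le k_*$. By (B.2), the last two terms of (B.6) lie in the range of $\mathrm D\varphi(\xi_k)$. The component of $f_k$ orthogonal to this range therefore has norm at most $\|\partial_k\|$. By (B.2) and (B.5), for small $\eta$,
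$$\|\mathrm D\mathcal E_k(y_{k-1})^\top f_k\|\ge\tfrac32\|f_k\|-2\|\partial_k\| .$$
Inserting this in (B.6) at index $k-1$ gives
$$\tfrac32\|f_k\|\le\|f_{k-1}\|+C\eta+Cs_k\varepsilon_0 .$$
Since $s_j\le s_k+k-j$ for $j\le k$, Step 3 yields $\|f_k\|\le C(\eta+s_k\varepsilon_0)$. As $\alpha_k\ge s_k^2/3$,
$$\sum_{k\le k_*}\|q_k\|^2\le C(\eta^2+\lambda\varepsilon_0^2)\le C\eta^2 .$$

Define $\xi(\theta)=\xi=2^{-k_*}\xi_{k_*}$, and set $\xi(\theta)=0$ wherever this formula is undefined. By (B.5), $\|\xi_k-2^k\xi\|\le C\eta$ for all $k\le k_*$. Now (B.3), (B.4) and Lemma 4(b) give
$$\Big|\vartheta'+\sum_k\gamma_k'\,\Phi\big(4^{k-6}S(\xi)\big)\Big|\le C\eta.\tag{B.7}$$

*Step 5: the clock has reached the end.* Suppose $t\le T+1$, so that $\vartheta'=-1/2$. If $t<3$, the sum in (B.7) is at most $4^{-5}S(\xi)<1/4$, a contradiction.

Otherwise the sum is a convex combination of its terms at $k_*-1$ and $k_*$. Thus $4^{k_*-7}S(\xi)\in[0.2,1.1]$. Take $v$ from Lemma 4(c). Lemma 4(a)–(c) gives
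$$\langle\nabla V_k(2^k\xi),v\rangle\ge-C\eta^2\quad(1\le k\le k_*),\qquad \langle\nabla V_{k_*-1}(2^{k_*-1}\xi),v\rangle\ge c.\tag{B.8}$$

Consider the variation $\dot y_0=2^{-k_*}v$ and $\dot y_k=2^{k-k_*}\mathrm D\varphi(\xi_k)v$ for $1\le k\le k_*$. By (B.6),
$$\begin{aligned}\sum_{k=0}^{k_*}\langle\partial_k,\dot y_k\rangle={}&\langle f_0,\dot y_0\rangle+\sum_{k=1}^{k_*}\langle f_k,\dot y_k-\mathrm D\mathcal E_k\dot y_{k-1}\rangle\\&-\langle f_{k_*+1},\mathrm D\mathcal E_{k_*+1}\dot y_{k_*}\rangle+\eta\sum_{k=1}^{k_*}\gamma_k\langle\nabla\hat V_k,\dot y_k\rangle .\end{aligned}$$
We bound the four terms, using $\sum_{k\le k_*}2^{k-k_*}s_k\le C$.

- The first is nonnegative. Indeed, if $f_0\ne0$, then $v=\xi/\|\xi\|$ and $\|\xi-y_0\|\le C\eta$.
- The second is $O(\eta^2)$, since Step 4 gives $\|\dot y_k-\mathrm D\mathcal E_k\dot y_{k-1}\|\le C\eta2^{k-k_*}$.
- The third is $O(\varepsilon_0)$, by Step 2.
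- The fourth is at least $c\eta-C\eta^2$, by (B.2), (B.8) and $\gamma_{k_*-1}\ge1/2$.

The left side is at most $C\varepsilon_0$, which is a contradiction for small $\eta$.

Hence $T+1<t<T+2$. Since $\vartheta'\ge-1/2$, (B.7) gives $\Phi(4^{T-7}S(\xi))\le1/2+C\eta$. Therefore $\sqrt{S(\xi)}\le2^{8-T}$. ∎

### B.6 Completing the Proof

Let $T$ be the least integer with $T\ge12$ and $2^{8-T}\le r_J$. Then $T\le CKL$, $\lambda\le CL$ and $\log D\le CK\log d$. Put $g=\varepsilon/\varepsilon_0$ and $r=Cg/\beta_0$, and define
$$\ell(\theta;Z)=gr\Big[F_0(\theta/r)+\frac{\mathbf 1\{Z\text{ is marked}\}}{p}\,U_z(\theta/r)\Big].$$
This is a fixed function of $\theta$ and the sample, and $R(\theta)=grF(\theta/r)$.

By Lemma 6, the three smoothness bounds of Theorem 2 hold for every $\mu$. The gap is at most $grT\le C\varepsilon^2L^2K/\beta_0$. The variance is at most $Cg^2\lambda/p\le C\varepsilon^2L^2/p$.

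Suppose a $Q$-step protocol is $\varepsilon$-accurate for every $\mu$. Draw $\mu$ as in B.1, and let $o$ read a word from $\xi(\hat\theta)$. By Lemmas 6(c), 4(d) and 1(b), this word is valid and its copy is regular with probability at least $0.73$. By Lemma 2, it traces $K$ distinct marked samples with probability at least $0.72$.

If $Q\ge2m$, a depth-first traversal collects these samples within length $Q$.

If $Q<2m$, the transcript at any node has at most $Cm^2(DN)^{10}\le B$ bits, so Lemma 3 applies. With probability at least $0.71$, a walk of length at most $Q$ visits the traced samples and ends at $o$.

In both cases $\mathcal T(K,p)\le Q$. ∎

## C Proofs of Theorem 4 and Proposition 1

By a Chernoff bound, with probability greater than $1/2$ every node holds at most $C(np+L)$ marks. A walk of length $Q$ visits at most $m_Q$ nodes. Hence
$$K>Cm_Q(np+L)\quad\Longrightarrow\quad\mathcal T(K,p)>Q.\tag{C.1}$$

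**Theorem 4, lower bound.** Let $p=\varepsilon_Q^2/\sigma^2$, so that $1/n\le p\le1$. Take $\beta_0=\beta$ in the first case and $\beta_0=\beta\sqrt p$ in the second. In both cases $m_Qnp=\Delta\beta_0/\varepsilon_Q^2$.

Let $K=\min\{\lceil CLm_Qnp\rceil,N\}$ with $C$ large. Then $\mathcal T(K,p)>Q$, either by (C.1) or because $K>mn$. For $\varepsilon=\varepsilon_Q/(C'L^{3/2})$ with $C'$ large, the family in Theorem 2 satisfies the required assumptions. So no $Q$-step protocol is $\varepsilon$-accurate on it.

**Theorem 4, upper bound.** Reverse the first $Q$ steps of a depth-first traversal from $o$. This walk visits at least $m_Q/2$ nodes. Passing the state of a single-pass method along it gives that method $nm_Q/2$ fresh samples.

Let $\varepsilon=C\varepsilon_Q$. If $\varepsilon^2\ge2\Delta\beta$, output $0$. Otherwise put $\sigma'=\max\{\sigma,\varepsilon\}$.

The rounded SGD of Appendix A needs $O(\Delta\beta\sigma'^2/\varepsilon^4)$ samples. Under Assumptions 1–3, SPIDER reaches $\mathbb E\|\nabla R\|\le\varepsilon/4$ with $O(\Delta\beta\sigma'/\varepsilon^3+\sigma'^2/\varepsilon^2)$ samples, in one pass and storing $O(1)$ vectors [13]. For large $C$, the relevant count is at most $nm_Q/2$. ∎

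**Proposition 1.** By Chebyshev's inequality, any set of at least $4K/q$ nodes holds $K$ marks with probability at least $1/2$.

For $q\ge1$, traverse a subtree that contains $o$ and has $\lceil4K/q\rceil$ nodes. This takes $O(K/q)$ steps, and (C.1) gives the lower bound.

For $q\le1$, the complete graph needs at most $K$ steps. On the torus, take a cube around $o$ with $\Theta(K/q)$ nodes and divide it into $O(K)$ subcubes of side $O(q^{-1/k})$. Visiting them in snake order collects $K$ marks in $O(Kq^{-1/k})$ steps.

Conversely, by (A.1) with $j=1$, any $\lceil10L\rceil$ consecutive marks on a walk require a ball with more than $1/q$ nodes. Its radius is at least $1$ on the complete graph and $\Omega(q^{-1/k})$ on the torus. Summing over $\Omega(K/L)$ groups of marks gives the lower bounds. ∎
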